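# Redundancy as information bottleneck: a short proof by independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blackwell redundancy measures the information about a target that several sources have in common. Kolchinsky showed that it is the value of an information bottleneck problem in which the identity of the source must stay hidden. Here, we derive this equality from one application of the chain rule. When the target and the bottleneck variable are treated as a single pair, the constraint says that the pair is independent of the source index. This identifies the feasible sets and the objectives of the two problems at once, for finite and infinite alphabets alike. We also give short proofs of the concavity, cardinality, and continuity theorems for the "redundancy bottleneck" curve. The last of these yields an explicit modulus of continuity that does not depend on the source alphabets.

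## I. Introduction

When several noisy measurements of one quantity are available, it is natural to ask what they have in common and what can be discarded from them. Information theory addresses the first question with the *partial information decomposition* (PID) and the second with the *information bottleneck* (IB).

The PID [1] separates the information that sources $X_1,\dots,X_n$ carry about a target $Y$ into parts, one of which is redundancy. Among the proposed measures of this part is *Blackwell redundancy* [2], the most information about $Y$ in a signal that can be simulated from each source separately.

The IB [3] looks for a representation that keeps relevant information and suppresses other information. The main theorem of Kolchinsky [4] connects the two frameworks. Pick a source at random and encode its output, under the requirement that the encoding reveals nothing about the pick once $Y$ is known. The best achievable prediction of $Y$ is then exactly the Blackwell redundancy.

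In this paper, we simplify the proof of that theorem. Write $S$ for the source index and $Q$ for the encoding. Because $S$ is independent of $Y$,
$$I(Q;S|Y)=I(Y,Q;S).$$
The requirement therefore says that the pair $(Y,Q)$ has the same law whichever source is picked. But the laws that every source can produce are, by definition, the ones over which Blackwell redundancy is optimized.

The only earlier proof that we know is the one in Ref. [4]. It establishes two inequalities using nearly optimal variables, with a separate calculation for each, and it matches the objectives through an entropy identity and the data-processing inequality. The identity above replaces all of these steps. That proof is already elementary, and we keep its basic observation that an encoder consists of one channel per source. We also shorten the proof of continuity, where two limiting arguments become one chain of inequalities.

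Section II recalls the definitions. Section III states the four theorems, numbered as in Ref. [4], and gives two examples. Section IV comments on the scope of the argument. The Appendix contains complete proofs, which use no result from Refs. [2, 4].

## II. Background

Random variables take values in standard Borel spaces, although we write formulas in discrete notation. Information is measured in bits and may be infinite. If $P$ is a joint law of $(Y,Q)$, then $I(P)$ denotes the mutual information $I(Y;Q)$ under $P$.

### A. Information Bottleneck

Given a pair $(X,Y)$, the IB passes $X$ through a channel to obtain $Q$, and maximizes $I(Q;Y)$ subject to an upper bound on $I(Q;X)$ [3]. These two quantities are called *prediction* and *compression*. The convex geometry of this tradeoff was studied earlier by Witsenhausen and Wyner [5] and by Ahlswede and Körner [6].

### B. Partial Information Decomposition

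Williams and Beer [1] built the PID on a measure of the information present in every source. Ref. [2] obtains such a measure from any relation of being "less informative": maximize $I(Q;Y)$ over the variables $Q$ that are less informative than every source. We need only one such relation.

### C. Blackwell Redundancy

Fix a target law $p_Y$ and source channels $p_{X_1|Y},\dots,p_{X_n|Y}$. The Blackwell relation [7], written $Q\preceq_Y X_s$, holds when there is a channel $\kappa_s$ such that the law of $(Y,Q)$ is
$$P(y,q)=p_Y(y)\sum_x p_{X_s|Y}(x|y)\,\kappa_s(q|x).\tag{1}$$
Equivalently, $p_{Q|Y}=\kappa_s\circ p_{X_s|Y}$ at $p_Y$-almost every $y$, as in Ref. [8]. For a discrete target with full support, this means at every $y$.

We call a law of the form (1) a *garbling* of source $s$, and write $\mathcal G_s$ for the collection of these laws. Blackwell redundancy [2] is defined by
$$I_\cap:=\sup_{Q:\;Q\preceq_Y X_s\ \forall s} I(Q;Y)=\sup_{P\in\mathcal G_1\cap\dots\cap\mathcal G_n} I(P).\tag{2}$$

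## III. Redundancy Bottleneck

### A. Reformulation of Blackwell Redundancy

We use the construction of Ref. [4]. Let $\nu$ be a distribution on $\{1,\dots,n\}$ with full support. Draw $Y\sim p_Y$ and $S\sim\nu$ independently, and let $Z$ be the output of source $S$:
$$p_{YSZ}(y,s,z)=p_Y(y)\,\nu(s)\,p_{X_s|Y}(z|y).\tag{3}$$
The pair $(S,Z)$ takes values in the disjoint union of the source alphabets $\mathcal X_s$. A *bottleneck variable* is any $Q$ with the Markov property $Q-(S,Z)-Y$. It is specified by an arbitrary *encoder* $p_{Q|SZ}$.

**Theorem 1.** *For arbitrary alphabets and every $\nu$ with full support,*
$$I_\cap=\sup_{Q:\,Q-(S,Z)-Y} I(Q;Y|S)\quad\text{where}\quad I(Q;S|Y)=0.\tag{4}$$
*The supremum in (4) is attained if and only if the one in (2) is. Both are attained when the sources have finite alphabets.*

The constraint in (4) is known in the study of fair classification as *equalized odds*. For binary targets and decisions, Hardt, Price, and Srebro [9, Sec. 4] described its feasible set as the intersection of the regions achievable by the individual groups. Our proof follows the same picture, with the sets $\mathcal G_s$ as the regions.

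### B. The Redundancy Bottleneck Curve

The *redundancy bottleneck* (RB) of Ref. [4] allows $R\ge0$ bits to leak:
$$I_{\mathrm{RB}}(R):=\sup_{Q:\,Q-(S,Z)-Y} I(Q;Y|S)\quad\text{where}\quad I(Q;S|Y)\le R.\tag{5}$$
Theorem 1 says that $I_{\mathrm{RB}}(0)=I_\cap$. Its proof also describes the problem at positive $R$. One chooses garblings $P_s\in\mathcal G_s$ with a common output alphabet and maximizes $\sum_s\nu(s)I(P_s)$. The constraint is that their Jensen–Shannon divergence with weights $\nu$, which is $I(Y,Q;S)$, is at most $R$.

**Theorem 2.** *For arbitrary alphabets, the function $R\mapsto I_{\mathrm{RB}}(R)$ is concave and non-decreasing.*

**Theorem 3.** *Suppose the sources have finite alphabets. For every $R\ge0$, the supremum in (5) is attained by some $Q$ with at most $\sum_s|\mathcal X_s|+1$ outcomes.*

We prove Theorem 2 by time sharing, as Ref. [4] does. For Theorem 3, we use the standard convex hull method of Refs. [5, 6], which gives attainment and the cardinality bound together. Neither method is new.

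### C. Examples

**Example 1.** In the UNIQUE gate, $Y$ is a fair bit, $X_1=Y$, and $X_2$ is an independent fair bit. Every law in $\mathcal G_2$ is a product, so $I_\cap=0$.

Now take $\nu$ uniform and $Q=Z$. The garbling $P_1$ is uniform on the two pairs with $q=y$, while $P_2$ is uniform on all four pairs. The prediction is $1/2$, and the Jensen–Shannon divergence is $h(1/4)-1/2\approx0.311$, where $h$ is the binary entropy. This is the endpoint of the RB curve reported in Ref. [4].

**Example 2.** For continuous targets, the Blackwell relation must ignore null sets, as it does in Eq. (1). Let $Y$ be uniform on $[0,1]$ and let $X_1=\mathbf 1\{Y>1/2\}$. Let $X_2$ equal $X_1$, except that $X_2=1$ when $Y=0$. Both sides of (4) equal one bit.

Suppose instead that $\kappa_1\circ p_{X_1|Y}=\kappa_2\circ p_{X_2|Y}$ were required at every $y$. The values $y=0$ and $y=1$ would force $\kappa_1(\cdot|0)=\kappa_2(\cdot|1)=\kappa_1(\cdot|1)$, and the redundancy would be zero.

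### D. Continuity

Blackwell redundancy can jump under a small change of the underlying distribution [2]. Ref. [4] shows that, for finite systems, $I_{\mathrm{RB}}(R)$ does not jump when $R>0$. We prove a quantitative version, in which the source alphabets may be infinite and no support condition is imposed.

**Theorem 4.** *Let $p$ and $p'$ be two laws of the form (3) on the same alphabets, with finite target alphabet $\mathcal Y$. Let $\delta=\sup_A|p(A)-p'(A)|$ be their total variation distance, and set*
$$\eta=2h(\delta)+2\delta\log\max\{n,|\mathcal Y|\}.$$
*For every $R>0$, their RB curves satisfy*
$$\big|I_{\mathrm{RB}}(R)-I'_{\mathrm{RB}}(R)\big|\le\eta\left(1+\frac{\log|\mathcal Y|}{R}\right).\tag{6}$$
*In particular, for finite systems and $R>0$, $I_{\mathrm{RB}}(R)$ is jointly continuous in $p_Y$, $\nu$, and the source channels.*

The proof applies one encoder to both systems, as in Ref. [4]. Related perturbation results are known for the IB [10] and for privacy–utility tradeoffs [11]. The transferred encoder may slightly violate the constraint. Ref. [4] repairs this by mixing it with noise, along convergent sequences of systems. We bound the cost of the violation directly by concavity, so that neither sequences nor a cardinality bound are needed.

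## IV. Discussion

The two formulations of Blackwell redundancy optimize over the same collection of laws, $\mathcal G_1\cap\dots\cap\mathcal G_n$. The proof of this fact uses no property of the objective. The equality therefore persists if $I(P)$ is replaced by any functional $\Phi(P)$, such as the best expected utility in a decision problem, and $I(Q;Y|S)$ by the average of $\Phi$ over the conditional laws given $S$. It also holds separately for each fixed alphabet of $Q$.

We have not tried to optimize the bound (6). No modulus of continuity exists at $R=0$, and it would be useful to know the sharp dependence on $R$ near that point.

## Appendix

### Proof of Theorem 1

*Proof.* Let $P_s$ be the law of $(Y,Q)$ given $S=s$. By Eq. (3), it is the garbling (1) with $\kappa_s(q|z)=p_{Q|SZ}(q|s,z)$. Since the encoder is arbitrary, every choice of $P_1\in\mathcal G_1,\dots,P_n\in\mathcal G_n$ with a common output alphabet occurs.

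The chain rule and the independence of $Y$ and $S$ give
$$I(Y,Q;S)=I(Y;S)+I(Q;S|Y)=I(Q;S|Y).$$
So $Q$ is feasible in (4) exactly when $(Y,Q)$ is independent of $S$. As $\nu$ has full support, this means that $P_1=\dots=P_n$. The common law $P$ thus ranges over precisely $\mathcal G_1\cap\dots\cap\mathcal G_n$, and the objective is
$$I(Q;Y|S)=\sum_s\nu(s)I(P_s)=I(P).$$
Hence (2) and (4) are suprema of the same set of values. ∎

Attainment for finite sources is the case $R=0$ of Theorem 3, whose proof below does not use Theorem 1.

### Proof of Theorem 2

*Proof.* The feasible set grows with $R$, which gives monotonicity.

Let $Q_1$ and $Q_2$ be feasible at rates $R_1$ and $R_2$. Toss an independent coin $T$, equal to $1$ with probability $\lambda\in(0,1)$ and to $2$ otherwise. Apply encoder number $T$, and set $Q=(T,Q_T)$. By the chain rule,
$$I(Q;Y|S)=I(Q_T;Y|S,T)=\lambda I(Q_1;Y|S)+(1-\lambda)I(Q_2;Y|S).$$
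The same identity holds with $Y$ and $S$ exchanged, so $Q$ is feasible at rate $\lambda R_1+(1-\lambda)R_2$. Taking suprema over $Q_1$ and $Q_2$ gives concavity. ∎

### A Bound on Conditional Entropy

The following is a classical bound of Alicki–Fannes–Winter type [12]; see Ref. [13] for a sharp form. We include its proof for completeness. It is used in Theorem 4, and in Theorem 3 only when the target is infinite.

**Lemma.** *Let $A$ take at most $m$ values and let $B$ be arbitrary. If two laws of $(A,B)$ are within total variation distance $\delta\in[0,1]$, their values of $H(A|B)$ differ by at most $h(\delta)+\delta\log m$.*

*Proof.* The cases $\delta=0$ and $\delta=1$ are immediate. Otherwise, the minimum of the two measures has mass at least $1-\delta$. Let $C$ be its normalization. Each of the two laws can then be written as $(1-\delta)C+\delta D$, with its own probability law $D$.

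Let $E$ indicate which component of this mixture is drawn. Then
$$H(A|B)=(1-\delta)H_C(A|B)+\delta H_D(A|B)+I(A;E|B).$$
The first term is the same for both laws. The sum of the other two lies in $[0,\ \delta\log m+h(\delta)]$. ∎

### Proof of Theorem 3

We use the Fenchel–Eggleston–Carathéodory theorem [14]: the convex hull of a compact set in $\mathbb R^d$ is compact, and if the set is also connected, every point of the hull is a convex combination of at most $d$ points of the set. Attainment needs only the first assertion.

*Proof.* Let $W=(S,Z)$, and let $\Delta$ be the simplex of distributions on its $N\le\sum_s|\mathcal X_s|$ outcomes of positive probability. For $r\in\Delta$, define
$$F(r)=\big(r,\ H_r(S|Y),\ I_r(Z;Y|S)\big),$$
where the subscript refers to the joint law $r(w)p_{Y|W}(y|w)$. The map $F$ is continuous. This is evident for a finite target, and in general it follows from the Lemma, since $I_r(Z;Y|S)=H_r(Z|S)-H_r(Z|S,Y)$. Thus $F(\Delta)$ is a compact connected subset of an affine space of dimension $N+1$. Let $K$ be its convex hull.

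For any bottleneck variable $Q$, put $r_q=p_{W|Q=q}$. By the Markov property, the law of $(W,Y)$ given $Q=q$ is $r_q\,p_{Y|W}$. Therefore
$$\big(p_W,\ H(S|Y,Q),\ I(Z;Y|S,Q)\big)=\mathbb E\,F(r_Q)\in K.\tag{7}$$
Conversely, take a point of $K$ with first component $p_W$, and write it as $\sum_{q=1}^{N+1}\lambda_qF(r_q)$. The encoder $p_{Q|W}(q|w)=\lambda_q r_q(w)/p_W(w)$ has output probabilities $\lambda_q$ and posteriors $r_q$, so it realizes this point in (7).

The chain rule and the Markov property give
$$I(Q;S|Y)=H(S|Y)-H(S|Y,Q),\qquad I(Q;Y|S)=I(Z;Y|S)-I(Z;Y|S,Q),$$
where every term is at most $\log N$. The achievable pairs of compression and prediction values therefore form an affine image of the slice of $K$ at $p_W$. This set is compact, it contains $(0,0)$, and each of its points is realized with at most $N+1$ outcomes. Prediction attains its maximum on the nonempty compact subset where compression is at most $R$. ∎

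### Proof of Theorem 4

*Proof.* Apply the same encoder, defined on all pairs $(s,z)$, to $p$ and to $p'$. The two resulting laws of $(Y,S,Q)$ are within total variation distance $\delta$. By the Lemma, each of
$$I(Q;S|Y)=H(S|Y)-H(S|Y,Q),\qquad I(Q;Y|S)=H(Y|S)-H(Y|S,Q)$$
changes by at most $\eta$. So an encoder that is feasible for $p$ at rate $R$ is feasible for $p'$ at rate $R+\eta$, and loses at most $\eta$ in prediction. Consequently,
$$I_{\mathrm{RB}}(R)-\eta\ \le\ I'_{\mathrm{RB}}(R+\eta)\ \le\ \frac{R+\eta}{R}\,I'_{\mathrm{RB}}(R)\ \le\ I'_{\mathrm{RB}}(R)+\frac{\eta}{R}\log|\mathcal Y|.$$
The second inequality holds because $I'_{\mathrm{RB}}$ is concave and $I'_{\mathrm{RB}}(0)\ge0$. The third holds because $I'_{\mathrm{RB}}\le\log|\mathcal Y|$. Exchanging $p$ and $p'$ gives (6).

For finite systems, the law (3) depends continuously on $p_Y$, $\nu$, and the source channels, and $\eta\to0$ as $\delta\to0$. This proves the last assertion. ∎
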